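# The Quadratic Perceptron Can Be as Slow as Guessing: The Limits of Implicit Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyurin (2025b) showed that gradient descent (GD) on a linear model with one convolution of size two reduces to a *quadratic perceptron algorithm*. With a little noise, this algorithm beats the classical perceptron on a two-sample dataset. We prove that no polynomial guarantee holds for it on general separable data. We construct $\mathcal O(d)$ samples in $\mathbb R^d$, with margin $1$ and norms at most $\sqrt d$, that the classical perceptron separates in one step from the origin. From an isotropic random start, with probability $1-e^{-\Omega(d)}$, the quadratic perceptron *never* separates them, for any step size allowed by the reduction. With Gaussian noise of any magnitude, even an adaptively chosen one, it needs $e^{\Omega(d)}$ steps. Up to a logarithm in the exponent, this matches the cost of random guessing. The lower bound extends to noisy GD with the logistic loss at every initialization scale: for a step size and noise level at which the linear model needs $\mathcal O(d^3)$ steps, the convolutional model needs $e^{\Omega(d)}$.

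## 1 Introduction

Consider a dataset $\{(b_i,y_i)\}_{i=1}^n$ with $b_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$, and put $a_i:=y_ib_i$. Its radius and margin are
$$R:=\max_i\|a_i\|,\qquad \omega:=\max_{\|u\|=1}\min_i u^\top a_i .$$
We assume $\omega>0$ and compare two models,
$$m_{\rm lin}(b;z):=b^\top z,\qquad m_{\rm cv}(b;c,v):=(c*b)^\top v .$$
Here $z,v\in\mathbb R^d$, $c\in\mathbb R^2$, and $c*b:=[c]_1b+[c]_2\mathbf Pb$, where $\mathbf P$ is the cyclic right shift. Both models represent the same classifiers.

For $\theta=(c,v)$, write $h_i(\theta):=(c*a_i)^\top v=\frac12\theta^\top\mathbf A_i\theta$ with $\mathbf A_i$ symmetric. We study the iteration
$$\theta_{t+1}=\theta_t+\frac\gamma n\sum_{i=1}^n p\big(h_i(\theta_t)\big)\nabla h_i(\theta_t)+\sigma_t\xi_t, \tag{1}$$
where $\xi_t\sim\mathcal N(0,\mathbf I_{d+2})$ are independent of each other and of $\theta_0$. There are two choices of the weight $p$:

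- $p(h)=\mathbf 1[h\le0]$ gives the **Quadratic Perceptron**;
- $p(h)=1/(1+e^h)$ gives **GD with the logistic loss**.

A *noise rule* chooses each $\sigma_t\ge0$ as a function of $\theta_0,\xi_0,\dots,\xi_{t-1}$. A point $\theta$ is a *separator* if $h_i(\theta)>0$ for all $i$. We write $\tau$ for the first time at which the iterate is a separator.

### 1.1 Previous work: acceleration on two samples and the role of noise

With $m_{\rm lin}$, a zero start and $\gamma\to\infty$, GD becomes the batch perceptron. This method stops after $\mathcal O(nR^2/\omega^2)$ steps on every separable dataset (Novikoff, 1962; Tyurin, 2025a).

Tyurin (2025b) found the corresponding limit for $m_{\rm cv}$. Let $\gamma_{\max}:=1/\max_i\|\mathbf A_i\|$. Proposition 4.1 of that paper gives $\|a_i\|\le\|\mathbf A_i\|\le\sqrt2\|a_i\|$, so $\gamma_{\max}\le1/R$.

**Theorem 1.1** (Tyurin, 2025b, Theorem 2.1). *Let $\sigma_t\equiv0$, and fix a unit vector $\theta_0$ with $h_i(\theta_0)\ne0$ for all $i$. For almost every $\gamma<\gamma_{\max}$ and every $t$, the following holds once $\alpha$ is large enough. The $t$-th iterate of GD from $\alpha\theta_0$ and the $t$-th iterate of the Quadratic Perceptron from $\theta_0$ make the same predictions on all samples.*

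The same paper analyzes two samples of norm about $\sqrt d$ at distance $\mu$. On them, a noisy one-sample-at-a-time version of the Quadratic Perceptron needs $\tilde{\mathcal O}(\sqrt d/\mu)$ steps, while the classical perceptron needs $\Omega(d/\mu)$.

For general data, the only obstruction identified there is a proper subspace of starting points at which the method does not move. Noise is introduced to leave that subspace, and the general analysis is left open. This suggests the following question.

> *Does the Quadratic Perceptron, with a suitable step size and suitable noise, satisfy a Novikoff-type theorem?*

### 1.2 Contributions

♠ **Failure from almost all of the sphere.** We construct a dataset with $n=\mathcal O(d)$ and $R^2/\omega^2=\Theta(d)$ on which the noiseless Quadratic Perceptron never stops. This holds for all starting directions outside a set of measure $e^{-\Omega(d)}$, and for all $\gamma\le1/R$ simultaneously (Sections 2 and 3).

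♣ **An exponential lower bound for every noise rule.** On the same dataset, the noisy method needs $e^{\Omega(d)}$ steps. We also prove a nearly matching upper bound. For $n$ polynomial in $R/\omega$, the worst-case complexity under the best step size and noise rule is therefore $\exp(\tilde\Theta(R^2/\omega^2))$ (Section 3).

♦ **Extension to the logistic loss at finite norm.** The lower bound holds for noisy GD itself when $\sigma_t^2\ge C\gamma/\sqrt d$, with no large-norm limit. This gives an exponential gap in favor of the linear model (Section 4).

## 2 A Hard Dataset

Fix $K:=10^{10}$; we make no attempt to optimize constants. Throughout, $d$ is a sufficiently large multiple of $4$. Put
$$u_0:=\sqrt{2/d}\,(1,0,-1,0,1,0,-1,0,\dots)^\top .$$
The vectors $u_0$ and $\mathbf Pu_0$ are orthonormal, and $\mathbf P^2u_0=-u_0$.

Let $D:=2\lfloor d/(8K)\rfloor$. Let $U\subset\mathbb R^d$ be spanned by the sine and cosine vectors of the frequencies $\pi/2+2\pi j/d$, for $j=1,\dots,D/2$. The space $U$ has dimension $D$ and is orthogonal to $u_0$ and $\mathbf Pu_0$. It is an orthogonal sum of planes, and $\mathbf P$ rotates each plane by its frequency. All these frequencies lie within $1/K$ of $\pi/2$, so
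$$|x^\top\mathbf Px|\le\|x\|^2/K\qquad\text{for all }x\in U. \tag{2}$$

Given $u_1,\dots,u_N\in U$, the dataset consists of the following $n=4N$ vectors $a_i$:
$$\begin{aligned}&\textit{decoys:}&&u_0+u_j\ \text{ and }\ u_0-u_j,\quad j=1,\dots,N;\\ &\textit{anchors:}&&2\sqrt2K(u_0+\mathbf Pu_0)\ \text{ and }\ 2\sqrt2K(u_0-\mathbf Pu_0),\quad N\text{ copies of each.}\end{aligned} \tag{3}$$
The labels $y_i$ are arbitrary, and $b_i=y_ia_i$. We fix the $u_j$ using the next proposition.

**Proposition 2.1.** *There are $N=\mathcal O(d)$ vectors $u_j\in U$ with $\|u_j\|\le11\sqrt D$ such that*
$$\Big|\frac1{4N}\sum_{j=1}^N|u_j^\top z|-\|z\|\Big|\le\frac{\|z\|}K\qquad\text{for all }z\in U. \tag{4}$$
*With these vectors, the dataset (3) has $\omega=1$ and $3\sqrt D\le R\le\sqrt d$.*

The sum $\sum_ia_i$ is a positive multiple of $u_0$, which is a separator. Hence, with $m_{\rm lin}$ and a zero start, both the batch perceptron and GD finish in **one step**.

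For $m_{\rm cv}$, the values $h_i(\theta)$ depend on $v$ only through
$$s:=(v^\top u_0,\ v^\top\mathbf Pu_0)\in\mathbb R^2\qquad\text{and}\qquad x:=\text{the orthogonal projection of }v\text{ onto }U .$$
The component $s$ carries the signal. With $r:=\|x\|$, define the scale-invariant potential
$$F(\theta):=\frac{K^2\|s\|^2+K\|c\|^2}{r^2},$$
and put $F:=\infty$ if $r=0$. We will show that no point with $F\le1/100$ is a separator, and that it is very hard to leave this cone from the smaller cone $F\le1/400$.

## 3 Complexity on the Hard Dataset

**Theorem 3.1** (Lower Bound for the Quadratic Perceptron). *There is an absolute constant $\rho>0$ such that the following holds on the dataset (3) for every $\gamma\in(0,1/R]$.*

1. *If $F(\theta_0)\le1/400$ and $\sigma_t\equiv0$, then $\tau=\infty$.*
2. *If $F(\theta_0)\le1/400$, then $\mathbb P(\tau\le T)\le Te^{-\rho d}$ for every noise rule and every $T\ge1$.*
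3. *If $\theta_0/\|\theta_0\|$ is uniform on the sphere, then $F(\theta_0)\le1/400$ with probability at least $1-e^{-\rho d}$.*

For example, let $\theta_0\sim\mathcal N(0,\alpha^2\mathbf I)$ with any $\alpha>0$. Then $\tau>e^{\rho d/2}$ with probability at least $1-2e^{-\rho d/2}$.

The linear model tolerates both random starts and noise. The next statement is a routine variant of Novikoff's argument, included so that the two models can be compared on equal terms.

**Theorem 3.2** (Upper Bound for the Linear Model). *On any separable dataset and for either weight $p$, consider*
$$z_{t+1}=z_t+\frac\gamma n\sum_ip(a_i^\top z_t)a_i+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,\mathbf I_d).$$
*The first time $\tau$ at which $z_t$ separates the data satisfies*
$$\mathbb E[\tau]\le\frac{8n\|z_0\|}{\gamma\omega}+\frac{16n^2(2\gamma+\gamma^2R^2+\sigma^2d)}{\gamma^2\omega^2}.$$

Theorem 3.1 is nearly tight, because large noise turns (1) into random guessing.

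**Theorem 3.3** (Upper Bound for the Quadratic Perceptron). *On any separable dataset, let $\gamma\le1/R$, $\theta_0\ne0$ and $\sigma_t=3\|\theta_t\|$. Then*
$$\mathbb E[\tau]\le\exp\big(\mathcal O(R^2\log(2n)/\omega^2)\big).$$

**Discussion.** On the dataset (3), the best step size and noise rule give an expected time between $e^{\Omega(d)}$ and $e^{\mathcal O(d\log d)}$ from an isotropic start. The ratio $R^2/\omega^2$ enters Novikoff's bound linearly, but here it appears in the exponent. The dataset does not depend on $\gamma$, on the noise rule, or on the starting point. In particular, a step size that is tiny relative to the margin does not help.

### 3.1 Proof sketch of Theorem 3.1

The mechanism can be seen in a scalar caricature with the loss $|cx|+K\max\{-cs,0\}$. The first term represents the decoys, and the second represents the anchors. The formal proof is in Appendix C.

**(The kernel collapses.)** At a random start, $r$ is of order $\sqrt d$ times larger than $c$ and $s$. The decoys push $c$ toward zero at speed $\gamma r$. The kernel then bounces around zero with amplitude about $\gamma r$.

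**(Bouncing erases the signal.)** Each bounce shrinks $r$ by a relative amount of order $\gamma^2$. A bounce that lands well inside the wrong side, $cs<0$, also shrinks $|s|$ by about $K\gamma^2r$. When $K|s|$ is comparable to $r$, this is a relative amount of order $K^2\gamma^2$. Thus the signal decays faster than $r$, and $F$ decreases.

**(The wrong side cannot be avoided.)** One might worry that $c$ alternates between the correct side and points very close to zero. But a step from the wrong side has length $\gamma(r+K|s|)$, while a step from the correct side has length $\gamma r$. The lengths differ, so such a cycle cannot close. Lemma C.2 proves this in the plane, with errors. The frequency band in (2) ensures that the decoys act almost isotropically on $c$, however $x$ evolves.

**(Noise helps the trap.)** Noise that is much smaller than the bounces does not affect the preceding argument. Larger noise adds energy to the $D$ coordinates of $x$, but to only four coordinates of $(c,s)$, so it also decreases $F$ on average. An escape therefore requires a fluctuation of probability $e^{-\Omega(d)}$.

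> ***High-level intuition:*** *each classical perceptron update increases the correlation with a fixed separator. In $m_{\rm cv}$, the update of $v$ is filtered through $c$. When $c$ keeps reversing direction, the updates erase the signal in $v$.*

## 4 Extending to the Logistic Loss

The logistic weights differ substantially from the perceptron weights when $\|c\|r$ is of constant order. A moderate amount of noise makes such iterates rare, and the same proof applies.

**Theorem 4.1** (Lower Bound for Noisy GD). *There are absolute constants $C,\rho>0$ with the following property. Run GD with the logistic loss on the dataset (3), with $\gamma\in(0,1/R]$ and any noise rule satisfying $\sigma_t^2\ge C\gamma/\sqrt d$. If $F(\theta_0)\le1/400$, then $\mathbb P(\tau\le T)\le Te^{-\rho d}$ for every $T\ge1$.*

There is no condition on $\|\theta_0\|$. For a concrete comparison, take $\gamma=1/\sqrt d$ and a standard Gaussian start. Theorems 3.1, 3.2 and 4.1 give the following numbers of steps.

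| Method | $m_{\rm lin}$, in expectation | $m_{\rm cv}$, with probability $1-e^{-\Omega(d)}$ |
|---|---|---|
| Perceptron, $\sigma=0$ | $\mathcal O(d^3)$ | $\infty$ |
| Perceptron, $\sigma^2=C/d$ | $\mathcal O(d^3)$ | $e^{\Omega(d)}$ |
| Logistic GD, $\sigma^2=C/d$ | $\mathcal O(d^3)$ | $e^{\Omega(d)}$ |

For noiseless GD we obtain a qualitative statement.

**Corollary 4.2.** *Let $\theta_0$ be a unit vector with $F(\theta_0)\le1/400$ and $h_i(\theta_0)\ne0$ for all $i$. For almost every $\gamma<\gamma_{\max}$, the time that noiseless GD needs to separate (3) from $\alpha\theta_0$ tends to infinity as $\alpha\to\infty$.*

*Proof.* Fix $T$, apply Theorem 1.1 to each $t\le T$, and use part 1 of Theorem 3.1. ∎

## 5 Related Work

**Logistic loss.** Large-step GD with the linear model has been analyzed by Wu et al. (2024), Tyurin (2025a), Crawshaw and Liu (2026), and Wen et al. (2026). Musat and Boumal (2026) extend the perceptron limit, together with its polynomial stopping time, to several classes. Kapoor and Ge (2026) study a rank-one two-layer model on one or two samples, and find persistent oscillation in a limit where the margin vanishes. Our dataset has margin $1$.

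**Linear networks.** Arora et al. (2018) proposed that reparameterization can accelerate GD. Ji and Telgarsky (2019) prove convergence for fully connected linear networks on separable data, from noncritical points whose loss is at most that of the zero predictor. Gunasekar et al. (2018) describe the limit direction of linear convolutional networks, assuming that the loss tends to zero. These results do not cover our starting points.

**Failures of gradient methods.** The closest exponential lower bound we know is due to Shamir (2019). It concerns scalar linear networks and is exponential in the *depth*, whereas our model has depth two. Arora et al. (2019) give particular bad initializations for the square loss. Brutzkus et al. (2018) show that narrow ReLU networks can fail on separable data because of inactive units. For the Quadratic Perceptron, the only earlier failure result we know is the measure-zero subspace of Tyurin (2025b, Theorem 4.2).

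**Techniques.** The observation that oscillation of one factor shrinks the other appears in Wang et al. (2022) and Ahn et al. (2023). Our construction makes the useful part of the other factor shrink fastest. Property (4) is the classical embedding of $\ell_2$ into $\ell_1$ (Figiel et al., 1977). The passage from negative drift to exponential exit times follows the approach of Hajek (1982).

## 6 Conclusion

The convolution that accelerates the perceptron on two samples can slow it down exponentially on $\mathcal O(d)$ samples. A general theory of this acceleration therefore needs assumptions beyond the radius and the margin, or a different initialization.

Our results have the following limits.

- They are asymptotic, with very large constants.
- They concern kernels of size two and constant step sizes $\gamma\le1/R$.
- The high-probability statement uses isotropic starts, as in the theory of Tyurin (2025b). It does not cover layerwise scalings with $\|c_0\|\approx\|v_0\|$.
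- We do not claim an exponential bound for noiseless logistic GD at a fixed initialization scale.

Whether larger kernels admit a polynomial guarantee remains open.

## References

- Ahn, K., Bubeck, S., Chewi, S., Lee, Y. T., Suarez, F., and Zhang, Y. Learning threshold neurons via edge of stability. *NeurIPS*, 2023.
- Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.
- Arora, S., Cohen, N., Golowich, N., and Hu, W. A convergence analysis of gradient descent for deep linear neural networks. *ICLR*, 2019.
- Brutzkus, A., Globerson, A., Malach, E., and Shalev-Shwartz, S. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.
- Crawshaw, M. and Liu, M. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.
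- Figiel, T., Lindenstrauss, J., and Milman, V. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139, 1977.
- Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.
- Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.
- Ji, Z. and Telgarsky, M. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.
- Kapoor, R. and Ge, R. Understanding edge of stability in rank-1 linear models for binary classification. arXiv:2612.29835, 2026.
- Musat, A.-A. and Boumal, N. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.
- Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
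- Shamir, O. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.
- Tyurin, A. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. *AAAI*, 2025a.
- Tyurin, A. Gradient descent as a perceptron algorithm: Understanding dynamics and implicit acceleration. arXiv:2512.11587, 2025b.
- Wang, Y., Chen, M., Zhao, T., and Tao, M. Large learning rate tames homogeneity: Convergence and balancing effect. *ICLR*, 2022.
- Wen, H., Wen, K., and Teng, J. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
- Wu, J., Bartlett, P., Telgarsky, M., and Yu, B. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

## A Notations

| Notation | Meaning |
|---|---|
| $[w]_k$ | The $k$-th coordinate of $w$. |
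| $\hat w$ | The unit vector in the direction of $w$, with $\hat0:=0$. |
| $\ell(h)$ | The perceptron loss $\max\{-h,0\}$. |
| $\mathbf O_1,\mathbf O_2$ | The rotations of $\mathbb R^2$ by $+45^\circ$ and $-45^\circ$. |
| $\iota$ | $0$ for the Quadratic Perceptron and $1$ for logistic GD. |
| $o(1)$ | A quantity of absolute value at most $C'/\sqrt d$, where $C'$ depends only on $K$. |

By Proposition 2.1, every admissible step size satisfies $\gamma\le1/(3\sqrt D)=o(1)$.

## B Proof of Proposition 2.1

Let $u_j/\sqrt{8\pi}$ be independent standard Gaussian vectors in $U$, and put $\Psi(z):=\frac1{4N}\sum_j|u_j^\top z|$. For a unit $z\in U$, the variable $\Psi(z)$ has mean $1$. It is a $\sqrt{\pi/(2N)}$-Lipschitz function of $N$ independent standard normal variables. With $\eta:=1/(4K)$, Gaussian concentration gives
$$\mathbb P(|\Psi(z)-1|>\eta)\le2e^{-N\eta^2/\pi},\qquad \mathbb P(\|u_j\|>11\sqrt D)\le e^{-D/2}.$$

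Take an $\eta$-net of the unit sphere of $U$ with at most $(3/\eta)^D$ points, and let $N$ be a large constant multiple of $D$. With positive probability, $|\Psi-1|\le\eta$ on the net and all $\|u_j\|\le11\sqrt D$. Since $\Psi$ is a seminorm, its maximum on the sphere is then at most $(1+\eta)/(1-\eta)\le1+3\eta$. Its minimum is at least $1-\eta-\eta(1+3\eta)\ge1-3\eta$. This proves (4).

We have $u_0^\top a_i\ge1$ for all $i$, and the unit vector $u_0$ is the midpoint of two decoys. Hence $\omega=1$. Next, $R\le\max\{\sqrt{1+121D},\,4K\}\le\sqrt d$. Finally, averaging (4) over unit $z\in U$ gives $1-1/K\le\max_j\|u_j\|/(4\sqrt D)$, so $R\ge3\sqrt D$. ∎

## C Proof of Theorems 3.1 and 4.1

### C.1 Setup

We treat both weights together. When $\iota=1$, we assume $\sigma_t^2\ge K^3\gamma/\sqrt d$, so that $C=K^3$ in Theorem 4.1. For the logistic weight, $\ell(h)+p(h)h=|h|/(1+e^{|h|})\le1$. Thus both weights satisfy
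$$-p(h)h\ge\ell(h)-\iota. \tag{5}$$

Using $\mathbf P^2u_0=-u_0$ and $\mathbf PU=U$, the values $h_i(\theta)$ are
$$\begin{aligned}&g_k:=4K\langle s,\mathbf O_kc\rangle,\quad k=1,2,&&\text{for the anchors},\\ &\langle s,c\rangle\pm x^\top(c*u_j)&&\text{for the decoys}.\end{aligned}$$
The anchor loss is $S:=\frac14(\ell(g_1)+\ell(g_2))$.

A bar denotes the state after the gradient step and before the noise, so $\bar\theta_t=\theta_{t+1}-\sigma_t\xi_t$. We write $F_t:=F(\theta_t)$ and $\bar F_t:=F(\bar\theta_t)$. From (1),
$$\bar c=c-\gamma G+\gamma K\sum_{k=1}^2p(g_k)\mathbf O_k^\top s,\qquad \bar s=s+\gamma p_0c+\gamma K\sum_{k=1}^2p(g_k)\mathbf O_kc, \tag{6}$$
where
$$G:=-\frac1n\sum_{\rm decoys}p(h_i)\nabla_ch_i,\qquad p_0:=\frac1n\sum_{\rm decoys}p(h_i)\in[0,\tfrac12].$$

Let $\xi^c,\xi^s,\xi^x$ be the components of the noise that act on $c,s,x$. Consider a step with $F_t\le1/100$, for which $\bar r_t>0$ by Lemma C.1. Define
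$$\nu_t:=\frac{\sigma_t\sqrt D}{\bar r_t},\qquad \phi_t:=\frac{\nu_t^2}{1+\nu_t^2},\qquad \zeta_t:=\Big(\xi_t^c,\ \xi_t^s,\ \frac{\langle\bar x_t,\xi_t^x\rangle}{\bar r_t}\Big)\in\mathbb R^5,$$
$$M_t:=\frac{2\sigma_t}{(1+\nu_t^2)\bar r_t^2}\Big(K^2\langle\bar s_t,\xi_t^s\rangle+K\langle\bar c_t,\xi_t^c\rangle-\bar F_t\langle\bar x_t,\xi_t^x\rangle\Big),$$
$$J_t:=\iota\cdot\mathbf 1\big[\nu_t\le K\gamma\ \text{ and }\ \|c_{t+1}\|\,\bar r_t<2K\big].$$
Thus $\nu_t$ is the relative noise level, and $M_t$ is the linear effect of the noise on $F$. The indicator $J_t$ marks low-noise steps after which the logistic weights may be far from the perceptron weights.

Given the past, $\nu_t$ is known and $\zeta_t$ is standard Gaussian. Call the step *typical* if $\sigma_t=0$, or if
$$\|\zeta_t\|\le\sqrt D/K^2\qquad\text{and}\qquad D/2\le\|\xi_t^x\|^2\le2D .$$
If $F_t>1/100$, put $M_t=\phi_t=J_t=0$ and call the step typical. By chi-squared tail bounds, each step is atypical with probability $e^{-\Omega(d)}$.

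### C.2 Full proof

**(An escape forces a large fluctuation.)** Let $F_0\le1/400$. Suppose that $\tau\le T$ and that all steps before $T$ are typical. By Lemma C.1(a), there is a first time $t_2\le T$ with $F_{t_2}>1/100$. Let $t_1-1$ be the last time before $t_2$ at which $F\le1/400$. Lemmas C.1(b) and C.3 give
$$F_{t_1}\le\frac1{400}+o(1)+\frac5K\le\frac1{300}.$$
Hence $t_1<t_2$, and Lemma C.4 yields
$$\frac1{150}\le\sum_{t=t_1}^{t_2-1}\Big(M_t-\frac{\phi_t}{8000}\Big)+K\gamma^2\sum_{t=t_1}^{t_2-1}\Big(11J_t-\frac1{10}\Big)+9K\gamma^2 .$$
Since $9K\gamma^2=o(1)$, at least one of the following inequalities holds:
$$\sum_{t=t_1}^{t_2-1}\Big(M_t-\frac{\phi_t}{8000}\Big)\ge\frac1{400},\qquad\quad \sum_{t=t_1}^{t_2-1}\Big(11J_t-\frac1{10}\Big)\ge\frac1{400K\gamma^2}. \tag{7}$$

For the noiseless Quadratic Perceptron, all steps are typical and $M_t=\phi_t=J_t=0$. Neither inequality can hold, which proves part 1 of Theorem 3.1.

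**(The first fluctuation is unlikely.)** By Lemma C.3, $M_t$ is conditionally a centered Gaussian with variance at most $K^2\phi_t/D$. Take $\lambda:=D/(4000K^2)$. The conditional expectation of $\exp(\lambda(M_t-\phi_t/8000))$ is then at most $1$.

Fix a value of $t_1$ and apply the maximal inequality for nonnegative supermartingales. The probability that the first inequality in (7) holds for some $t_2$ is at most $e^{-\lambda/400}=e^{-\Omega(d)}$.

**(The second fluctuation is unlikely.)** It can occur only when $\iota=1$. Given the past, $c_{t+1}$ has density at most $1/(2\pi\sigma_t^2)$. If $\nu_t\le K\gamma$, then $\bar r_t^2\ge\sigma_t^2D/(K\gamma)^2$, and the conditional probability of $J_t=1$ is at most
$$\frac{2K^2}{\sigma_t^2\bar r_t^2}\le\frac{2K^4\gamma^2}{\sigma_t^4D}\le\frac{2d}{K^2D}\le\frac{10}K .$$
If $\nu_t>K\gamma$, then $J_t=0$. So the conditional expectation of $\exp(11J_t-1/10)$ is at most $e^{-1/10}(1+10e^{11}/K)\le1$.

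For fixed $t_1$, the maximal inequality bounds the probability of the second inequality in (7) by $\exp(-1/(400K\gamma^2))$. This is $e^{-\Omega(d)}$, because $\gamma^2\le1/(9D)$.

A union bound over $t_1\le T$ and over atypical steps proves part 2 of Theorem 3.1 and Theorem 4.1.

**(The random start.)** Since $F$ is scale-invariant, we may take $\theta_0$ to be standard Gaussian. With probability $1-e^{-\Omega(d)}$, we have $\|(c_0,s_0)\|\le\sqrt D/K^2$ and $r_0^2\ge D/2$. Then $F_0\le2/K^2$, which proves part 3. ∎

### C.3 Lemmas

**Lemma C.1** (One gradient step). *Let $F=F(\theta)\le1/100$. Then:*

*(a) $\theta$ is not a separator.*

*(b) $\|\bar c-c\|\le1.15\gamma r$, $\|\bar s-s\|\le2K\gamma\|c\|$ and $\|\bar x-x\|\le2\gamma\|c\|$. In particular, $\bar r=(1+o(1))r$ and $\bar F=F+o(1)$.*

*(c) If $\iota=0$ or $\|c\|r\ge K$, then $\|G-r\hat c\|\le4\cdot10^{-5}r$.*

*(d) $\bar r^2(\bar F-F)\le K\gamma r\,(1.4\gamma r-1.8\|c\|)-2K^2\gamma S+4K^2\gamma\iota$.*

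*Proof.* The assumption gives $K\|s\|\le r/10$ and $\|c\|\le r$.

For $c'\in\mathbb R^2$ and $x'\in U$, put $z:=[c']_1x'+[c']_2\mathbf P^\top x'\in U$. Then $x'^\top(c'*u_j)=u_j^\top z$. By (2), $\|z\|^2$ lies within a factor $1\pm1/K$ of $\|c'\|^2\|x'\|^2$. So (4) gives
$$\Big|\frac1n\sum_j|x'^\top(c'*u_j)|-\|c'\|\|x'\|\Big|\le\frac2K\|c'\|\|x'\|. \tag{8}$$

Let $H(c'):=\frac1n\sum_{\rm decoys}\ell(h_i(c',v))$. For real $\alpha$ and $\beta$, the sum $\ell(\alpha+\beta)+\ell(\alpha-\beta)$ differs from $|\beta|$ by at most $2|\alpha|$. Apply this to each pair of decoys and use (8) and $\|s\|\le r/(10K)$. We get
$$\big|H(c')-r\|c'\|\big|\le\frac3Kr\|c'\|\qquad\text{for all }c'\in\mathbb R^2. \tag{9}$$
The weights lie in $[0,1]$ and $h_i$ is linear in the kernel, so $\langle G,c'\rangle\le H(c')$ for all $c'$. Together with (5) and (9), this gives
$$\|G\|\le(1+3/K)r,\qquad \langle G,c\rangle\ge(1-3/K)r\|c\|-\iota. \tag{10}$$

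(a) If $c=0$, all $h_i$ vanish. Otherwise $H(c)>0$ by (9), so some decoy is misclassified.

(b) The vectors $\mathbf O_1^\top s$ and $\mathbf O_2^\top s$ are orthogonal, and so are $\mathbf O_1c$ and $\mathbf O_2c$. By (6) and (10),
$$\|\bar c-c\|\le\gamma r\,(1+3/K+\sqrt2/10),\qquad \|\bar s-s\|\le\gamma\|c\|\,(1/2+\sqrt2K).$$
Next, $\bar x-x=\frac\gamma n\sum_j\delta_j\,(c*u_j)$, where $\delta_j\in[-1,1]$ is the difference of the weights of the $j$-th pair of decoys. By (8), its inner product with any unit $x'\in U$ is at most $2\gamma\|c\|$.

(c) If $c=0$, then $\iota=0$ and all weights equal $1$. Hence $G=-s/2$, and the claim holds. If $c\ne0$, then (10) gives $\langle G,\hat c\rangle\ge(1-4/K)r$. Therefore
$$\|G-r\hat c\|^2\le r^2\big[(1+3/K)^2-2(1-4/K)+1\big]\le16r^2/K .$$

(d) By (5) and (6),
$$\langle s,\bar s-s\rangle\le-\gamma(S-\iota)+\tfrac\gamma2\|s\|\|c\|,\qquad \langle c,\bar c-c\rangle=\frac\gamma n\sum_ip(h_i)h_i\le-\gamma(H(c)-\iota).$$
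Expanding the squares and using (b) and (9), we obtain
$$\begin{aligned}K^2(\|\bar s\|^2-\|s\|^2)&\le-2K^2\gamma(S-\iota)+(0.1+o(1))K\gamma r\|c\|,\\ K(\|\bar c\|^2-\|c\|^2)&\le-1.99K\gamma r\|c\|+2K\gamma\iota+1.4K\gamma^2r^2,\\ F\,(r^2-\bar r^2)&\le0.04\gamma r\|c\|.\end{aligned}$$
The left-hand sides add up to $\bar r^2(\bar F-F)$, which proves the claim. ∎

**Lemma C.2** (The wrong side cannot be avoided). *Let $\varepsilon:=10^{-4}$ and $\kappa\in[0.04,0.1]$. Let $w_0,\dots,w_3\in\mathbb R^2$ satisfy $\|w_0\|\le0.9$ and*
$$\|w_{j+1}-(w_j-\hat w_j+\kappa q_j)\|\le\varepsilon,\qquad j=0,1,2 .$$
*Here $q_j\in[0,1]^2$, and $[q_j]_k=\mathbf 1[[w_j]_k\le0]$ whenever $|[w_j]_k|\ge\varepsilon\|w_j\|$. Then some $w_j$ has a coordinate that is at most $-\varepsilon$.*

*Proof.* Suppose that all coordinates exceed $-\varepsilon$. Call a coordinate of largest absolute value *leading*.

Let $j\le2$ and $\|w_j\|\le0.9$. If a leading coordinate $k$ of $w_j$ were positive, then $[q_j]_k=0$ and $[\hat w_j]_k\ge0.7$. This would give
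$$[w_{j+1}]_k\le-(1-\|w_j\|)[\hat w_j]_k+\varepsilon\le-0.07+\varepsilon,$$
which is impossible. So every leading coordinate of $w_j$ lies in $(-\varepsilon,0]$. In particular,
$$\|w_j\|\notin[2\varepsilon,\,0.9]\qquad\text{for }j=0,1,2. \tag{11}$$

Thus $\|w_0\|<2\varepsilon$. If $w_0=0$, then $w_1$ is within $\varepsilon$ of $\kappa(1,1)$, contrary to (11). So $w_0$ has a negative leading coordinate.

This coordinate contributes at least $0.7$ to $\langle q_0,-\hat w_0\rangle$, and the other contributes at least $-\varepsilon$. Therefore
$$1.02\le1-3\varepsilon+\kappa(0.7-\varepsilon)\le\langle w_1,-\hat w_0\rangle\le\|w_1\|\le1+\sqrt2\kappa+\varepsilon\le1.15 .$$
Both coordinates of $\hat w_1$ exceed $-\varepsilon$, so $\langle q_1,\hat w_1\rangle\ge-2\varepsilon$. It follows that
$$0.02-2\varepsilon\le\langle w_2,\hat w_1\rangle\le\|w_2\|\le0.15+\sqrt2\kappa+\varepsilon\le0.3 ,$$
contrary to (11). ∎

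**Lemma C.3** (One noise step). *Let $F_t\le1/100$. Given the past, $M_t$ is a centered Gaussian with variance at most $K^2\phi_t/D$. If the step is typical, then $|M_t|\le1/K$ and*
$$F_{t+1}-\bar F_t\le M_t+\Big(\frac4K-\frac{\bar F_t}6\Big)\phi_t .$$

*Proof.* We omit the index $t$. The case $\sigma=0$ is trivial, so assume $\sigma>0$. By Lemma C.1(b), $\bar F\le1/50$.

The variable $Z:=(1+\nu^2)M$ is a linear function of $\zeta$. Its coefficient vector has squared norm
$$\frac{4\sigma^2}{\bar r^4}\big(K^4\|\bar s\|^2+K^2\|\bar c\|^2+\bar F^2\bar r^2\big)\le\frac{4\nu^2}D(K^2\bar F+\bar F^2)\le\frac{K^2\nu^2}D .$$
This proves the variance bound. On a typical step it also gives $|Z|\le\nu/K$, and hence $|M|\le1/K$.

Expanding the squares gives $F_{t+1}-\bar F=(Z+Q)/W$, where
$$Q:=\frac{\sigma^2}{\bar r^2}\big(K^2\|\xi^s\|^2+K\|\xi^c\|^2-\bar F\|\xi^x\|^2\big),\qquad W:=\frac{\|\bar x+\sigma\xi^x\|^2}{\bar r^2}.$$
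On a typical step, $Q\le\nu^2(K^{-2}-\bar F/2)$ and
$$1-2\nu/K^2+\nu^2/2\le W\le1+2\nu/K^2+2\nu^2 .$$
Hence $(1+\nu^2)/3\le W\le3(1+\nu^2)$, and
$$\Big|\frac ZW-M\Big|\le\frac\nu K\cdot\frac{3(2\nu/K^2+\nu^2)}{(1+\nu^2)^2}\le\frac{3\phi}K,\qquad \frac QW\le\Big(\frac3{K^2}-\frac{\bar F}6\Big)\phi .$$
Adding the two estimates proves the claim. ∎

**Lemma C.4** (One excursion). *Suppose that every step $t\in[t_1,t_2)$ is typical and satisfies $1/400\le F_t\le1/100$. Then*
$$F_{t_2}-F_{t_1}\le\sum_{t=t_1}^{t_2-1}\Big(M_t-\frac{\phi_t}{8000}\Big)+K\gamma^2\sum_{t=t_1}^{t_2-1}\Big(11J_t-\frac1{10}\Big)+9K\gamma^2 .$$

*Proof.* Put $X_t:=F_{t+1}-F_t-M_t+\phi_t/8000$. Since $\bar F_t\ge1/500$, Lemma C.3 gives
$$X_t\le\bar F_t-F_t-\phi_t/8000 .$$
Call a step *small* if $\|c_t\|\le0.9\gamma r_t$. Call it *paying* if $\nu_t>K\gamma$ or $S_t\ge10^{-6}\gamma r_t^2$.

**(Cost of one step.)** We claim that
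$$\frac{X_t}{K\gamma^2}\le-0.1+2.1\cdot\mathbf 1[t\text{ is small}]-99\cdot\mathbf 1[t\text{ is paying}]. \tag{12}$$
If $\nu_t>1$, then $X_t\le o(1)-1/16000\le-100K\gamma^2$, so (12) holds.

Now let $\nu_t\le1$, so that $\phi_t\ge\nu_t^2/2$. When $\iota=1$, the assumption on $\sigma_t$ gives
$$\frac{4K^2\gamma}{\bar r_t^2}=\frac{4K^2\gamma}{\sigma_t^2D}\,\nu_t^2=o(1)\,\nu_t^2 .$$
For both weights, Lemma C.1(d) therefore yields
$$\frac{X_t}{K\gamma^2}\le\frac{r_t^2}{\bar r_t^2}\Big(1.4-1.8\frac{\|c_t\|}{\gamma r_t}-2K\frac{S_t}{\gamma r_t^2}\Big)-\frac{\nu_t^2}{20000K\gamma^2}.$$
The right-hand side is always at most $2$. It is at most $-0.1$ if the step is not small, and at most $-100$ if the step is paying. This proves (12).

**(Small steps are paid for.)** Let $t$ be small, with $t_1+1\le t\le t_2-4$. We claim that one of the steps $t-1,\dots,t+3$ is paying or has $J=1$. Suppose not.

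All five steps then have $\nu\le K\gamma$. In each of them, the noise moves $c$ and $s$ by at most $\gamma\bar r/K$, and moves $x$ by at most $\sqrt2K\gamma\bar r$. Together with Lemma C.1(b), this gives, for $j=0,\dots,3$,
$$\frac{r_{t+j}}{r_t}=1+o(1),\quad \frac{\bar r_{t+j-1}}{r_t}=1+o(1),\quad \|s_{t+j}-s_t\|=o(1)\,r_t,\quad \|c_{t+j}\|\le5\gamma r_t .$$

Put $\kappa:=K\|s_t\|/r_t$. Since $t$ is small, $F_t-K\gamma^2\le\kappa^2\le F_t$, so $\kappa\in[0.04,0.1]$. Let $w_j$ be the coordinate vector of $c_{t+j}/(\gamma r_t)$ in the orthonormal basis $\mathbf O_1^\top\hat s_t,\ \mathbf O_2^\top\hat s_t$. Then $\|w_0\|\le0.9$ and $\|w_j\|\le5$. At time $t+j$, the anchor values are
$$g_k=4\gamma r_t^2\big(\kappa[w_j]_k+o(1)\|w_j\|\big). \tag{13}$$

If $\iota=1$, then $J_{t+j-1}=0$ gives $\|c_{t+j}\|\,\bar r_{t+j-1}\ge2K$. Hence $\|c_{t+j}\|\,r_{t+j}\ge K$ and $\gamma r_t^2\|w_j\|\ge K$. So Lemma C.1(c) applies at time $t+j$ for both weights.

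Suppose that $|[w_j]_k|\ge\varepsilon\|w_j\|$. By (13), $g_k$ has the same sign as $[w_j]_k$, and if $\iota=1$ then also $|g_k|\ge10^5$. So $p(g_k)$ is within $10^{-6}$ of $\mathbf 1[[w_j]_k\le0]$. Define $[q_j]_k$ to be this indicator in that case, and to be $p(g_k)$ otherwise.

Divide the kernel update in (6) by $\gamma r_t$ and add the noise. For $j=0,1,2$, we obtain
$$\|w_{j+1}-(w_j-\hat w_j+\kappa q_j)\|\le4\cdot10^{-5}+10^{-6}+1/K+o(1)\le\varepsilon .$$
By Lemma C.2, $[w_j]_k\le-\varepsilon$ for some $j\le3$ and some $k$. Then (13) gives
$$S_{t+j}\ge\gamma r_t^2\,(0.04\varepsilon-o(1))\ge10^{-6}\gamma r_{t+j}^2 .$$
So step $t+j$ is paying, which is a contradiction.

**(Counting.)** Each step belongs to at most five windows $\{t-1,\dots,t+3\}$. At most four steps of $[t_1,t_2)$ lie outside $[t_1+1,t_2-4]$. Hence
$$\#\{\text{small steps}\}\le4+5\,\#\{\text{paying steps}\}+5\sum_tJ_t .$$
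Summing (12) now gives $\sum_tX_t\le K\gamma^2\big(9+\sum_t(11J_t-0.1)\big)$, which is the claim. ∎

## D Upper Bounds

### D.1 Proof of Theorem 3.2

Let $u$ be a unit vector with $u^\top a_i\ge\omega$ for all $i$, and put $V:=2\gamma+\gamma^2R^2+\sigma^2d$.

Before time $\tau$, some sample has weight at least $1/2$. So the conditional mean increment of $u^\top z_t$ is at least $\gamma\omega/(2n)$. Since $p(h)h\le1$, the conditional mean increment of $\|z_t\|^2$ is at most $V$.

Put $L:=\mathbb E[\min\{\tau,T\}]$. Optional stopping gives
$$\frac{\gamma\omega L}{2n}-\|z_0\|\le\mathbb E\|z_{\min\{\tau,T\}}\|\le\|z_0\|+\sqrt{VL}.$$
Thus either $2\|z_0\|\ge\gamma\omega L/(4n)$ or $\sqrt{VL}\ge\gamma\omega L/(4n)$. Solving for $L$ and letting $T\to\infty$ proves the theorem. ∎

### D.2 Proof of Theorem 3.3

Let $\mathcal S$ be the set of separators. It is invariant under multiplication by nonzero scalars. Since $\|\mathbf A_i\|\le\sqrt2R$, the vector $\mu_t:=\bar\theta_t/\sigma_t$ has norm at most $(1+\sqrt2)/3\le1$. Using $\mathcal S=-\mathcal S$, the conditional probability that $\theta_{t+1}\in\mathcal S$ equals
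$$e^{-\|\mu_t\|^2/2}\,\mathbb E\big[\cosh\langle\mu_t,\xi\rangle\,\mathbf 1[\xi\in\mathcal S]\big]\ge e^{-1/2}\,\mathbb P(\xi\in\mathcal S),$$
where $\xi=(c,v)$ is standard Gaussian. Hence $\mathbb E[\tau]\le e^{1/2}/\mathbb P(\xi\in\mathcal S)$, and it remains to bound this probability from below.

With probability at least $\omega/(20R)$, we have $[c]_1\ge1$ and $|[c]_2|\le\omega/(2R)$. Condition on such a $c$, and let $u$ be as in Section D.1. The vectors $a_i':=(c*a_i)/[c]_1$ satisfy $u^\top a_i'\ge\omega/2$ and $\|a_i'\|\le2R$.

Write $v=\lambda u+v_\perp$ with $v_\perp\perp u$. By a union bound, with probability at least $1/2$,
$$v_\perp^\top a_i'>-2R\sqrt{2\log(2n)}\qquad\text{for all }i .$$
Independently, $\lambda\ge4(R/\omega)\sqrt{2\log(2n)}$ with probability at least $\exp(-\mathcal O(R^2\log(2n)/\omega^2))$. When both events occur, $\xi\in\mathcal S$. Multiplying the three probabilities proves the theorem. ∎
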